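# On the Price of Exits in Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical reinforcement learning rests on the expectation that if every sub-problem can be learned, then the whole problem can be learned at about the sum of the costs. We determine how far this is true. Consider an episodic MDP built from $n$ subMDPs in a bounded number of layers, each with an arbitrary interior and at most $E$ exits. Assume only that each subMDP has a learner with regret $\tilde O(\sqrt{Ct})$ for every fixed assignment of values to its exits. We show that the worst-case regret over $T$ episodes, against the globally optimal policy, is $\tilde\Theta(\sqrt{nECT})$. This exceeds the sum of the parts by a factor $\sqrt E$. The lower bound needs $E$ to be at least logarithmic and $T$ to be polynomially large. It holds for every algorithm, even when all subMDPs that offer a choice are copies of one another. We then consider learners that can also ignore rewards and pursue subgoals. For sufficiently small target error, this lowers the overhead in sample complexity from $E$ to $E^{2/3}$, and the exponent $2/3$ is optimal.

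## 1 Introduction

In hierarchical reinforcement learning (HRL), a large task is divided among learners that each see one part of it [Dayan and Hinton, 1993, Sutton et al., 1999, Dietterich, 2000]. Wen et al. [2020] gave this idea a precise form. An MDP is partitioned into subMDPs, and the rest of the world affects a subMDP only through an *exit profile*, which assigns a value to each exit. They proved that repeated subMDPs reduce regret, and that having few exits makes planning cheap.

These two results use the hierarchy in different ways. The planner treats subMDPs as modules. The learner estimates a table of primitive transitions, so its regret depends on the sizes of the interiors and has no separate dependence on the exits. This leaves a basic question open. *If each subMDP can be learned by some method, what does it cost to learn the whole?*

If every learner were told the true values of its exits, the costs would add. But those values depend on what the other learners find, and the other learners receive data only when they are visited. We show that this coupling has an unavoidable price, and we determine its dependence on the number of exits.

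**Contributions:** First, we give a manager that combines arbitrary learners for fixed exit profiles. With $H$ layers it has regret $\tilde O(H\sqrt{nECT})$, without resets, coverage conditions or assumptions on the interiors. Second, we prove that the factor $\sqrt E$ is necessary already for $H=2$, when $E$ is at least logarithmic and $T$ is polynomially large. The bound is information-theoretic, and repetition of subMDPs does not remove it. Thus statistical complexity is not additive under hierarchical composition. Finally, for learners that can pursue pure subgoals, we show that the sample complexity is $\tilde\Theta(nE^{2/3}C/\epsilon^2)$ for fixed $H$ and small $\epsilon$, against $\tilde\Theta(nEC/\epsilon^2)$ without that ability. We do not determine the optimal dependence on $H$.

## 2 Problem formulation

A hierarchical MDP has $n$ **nodes**, arranged in layers $\mathcal N_1,\dots,\mathcal N_H$, and a terminal state $\bot$. Each episode starts at a node of $\mathcal N_1$ drawn from a fixed distribution. At $s\in\mathcal N_h$ the agent enters a subMDP with arbitrary internal states and actions. It leaves with probability one through an **exit** in a known set $\mathcal E_s\subseteq\mathcal N_{h+1}\cup\{\bot\}$, where $|\mathcal E_s|\le E\le n+1$. Rewards are nonnegative, and the total reward from any node onward is at most 1.

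A partitioned MDP in the sense of Wen et al. [2020] takes this form, after rescaling rewards, if each episode passes through at most $H$ subMDPs. A node is then an entry state together with the number of subMDPs already traversed.

An **option** at $s$ is any policy for one visit to its subMDP, possibly randomized and history dependent. Running an option $o$ yields a reward $R$ and an exit $S'$. For an exit profile $J\in[0,1]^{\mathcal E_s}$ and a reward weight $\theta\in[0,1]$, let
$$Q_s^\theta(o,J)=\mathbb E_o[\theta R+J(S')],\qquad f_s^\theta(J)=\sup_o Q_s^\theta(o,J).$$
The optimal values satisfy $V^*(s)=f^1_s(V^*)$ and $V^*(\bot)=0$. Since options are unrestricted, these are the optimal values of the flat MDP.

We write $\mathrm{Regret}(T)$ for the expected shortfall in total reward over $T$ episodes. The **sample complexity** is the number of episodes needed to output an $\epsilon$-optimal policy with probability at least $2/3$. The agent cannot choose where an episode starts. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of logarithms of the parameters.

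## 3 Defining learnable subMDPs

For each node, the agent knows a class that contains its subMDP. A *learner* for the class proposes an option before each visit, using only its own earlier visits.

**Definition 1 (Learnable node)** *Let $C\ge1$. A node $s$ is $C$-learnable if, for $\theta=1$, every $J\in[0,1]^{\mathcal E_s}$ and every $\delta\in(0,1)$, there is a learner with the following guarantee on every subMDP in the class. With probability at least $1-\delta$,*
$$\sum_{i=1}^t\big[f_s^\theta(J)-Q_s^\theta(o_i,J)\big]\le\sqrt{C\,t\ln(et/\delta)}\qquad\text{for all }t\ge1.\tag{1}$$

This is an ordinary regret bound for one stationary task. Examples include UCBVI for tabular interiors [Azar et al., 2017] and LSVI-UCB for linear ones [Jin et al., 2020]. Our algorithms use (1) only for $t$ up to the number of episodes, so further logarithms can be absorbed into $C$. The learner need not build a model, report uncertainty or tolerate changes in $J$.

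Options are often trained to reach a subgoal regardless of the task reward. The next definition allows this.

**Definition 2 (Steerable node)** *A node is $C$-steerable if Definition 1 holds for every $\theta\in[0,1]$.*

Two simple benchmarks show what additivity would mean.

1. Suppose every learner is given $J=V^*$. The global regret is then the sum of the local regrets, which is $\tilde O(\sqrt{nCHT})$.
2. Suppose the agent can start at any node. Backward induction then finds an $\epsilon$-optimal policy from $\tilde O(H^2nC/\epsilon^2)$ visits.

Neither benchmark depends on $E$.

## 4 Learning with Exit Profiles

### 4.1 A Manager that Restarts Its Learners

Algorithm 1 keeps an optimistic value $U(s)$ for each node and uses these values as exit profiles. The visits to each node are divided into *stages* of lengths $d_1=H$ and $d_{k+1}=\lfloor(1+1/H)d_k\rfloor$. A *run* is the set of visits handled by one copy of a learner.

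---

**Algorithm 1:** Optimistic exit profiles with restarts

**Initialization:** $U(s)=1$ for all nodes, $U(\bot)=0$, $\delta=1/(2H^2T^2)$, $\ell=\ln(eT/\delta)$.

**On each visit to a node $s$:**

1. If a stage of $s$ begins, or $U$ has changed on $\mathcal E_s$ since the last visit, start a fresh learner with profile $U|_{\mathcal E_s}$ and confidence $\delta$.
2. Run the learner's option, and record $Y=R+U(S')$.

**After each episode:** for every node $s$ that has just completed a stage, with $d$ visits and $\nu$ runs, set
$$U(s)\leftarrow\min\Big\{U(s),\ \tfrac1d\Big(\sum_{\text{stage}}Y+3\sqrt{C\ell\nu d}\Big)\Big\}.$$

---

A restart at $s$ does not itself change $U(s)$, because updates are timed by visit counts alone. Restarts therefore do not cascade through the layers, and each node has only $O(EH\log T)$ of them.

### 4.2 Regret Bound

**Theorem 1 (Regret Bound)** *If every node is $C$-learnable, then Algorithm 1 satisfies*
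$$\mathrm{Regret}(T)=O\big(H\sqrt{nECT}\,\log(2HT)\big).$$
*In particular, the sample complexity is $\tilde O(H^2nEC/\epsilon^2)$.*

The proof is in Appendix A. The theorem shows that $\sqrt T$-learnability is preserved under composition, even when different nodes use unrelated algorithms.

### 4.3 Lower Bound

Algorithm 1 discards a learner whenever the value of a single exit changes. This looks wasteful, but no algorithm does better in general.

**Theorem 2 (Price of Exits)** *There is an absolute constant $c$ such that the following holds for every $C\ge1$. In each part there is a family of hierarchical MDPs with $H=2$, at most $n$ nodes and at most $E$ exits per node, in which every node is $C$-learnable. Every agent obeys the stated bound on some member of the family.*

1. *If $c\log(nT)\le E\le n$ and $T\ge nEC$, then $\mathrm{Regret}(T)=\tilde\Omega(\sqrt{nECT})$.*
2. *If in addition $T\ge Cn^8$, the same bound holds when all first-layer subMDPs are equivalent under known bijections, and there are at most $E$ other nodes, each with a single action.*
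3. *If $c\log(nC/\epsilon)\le E\le n$ and $\epsilon\le1/n$, then the sample complexity is $\tilde\Omega(nEC/\epsilon^2)$.*

Equivalence is meant as in Definition 2 of Wen et al. [2020]. The agent knows the family and sees every primitive transition. It need not be hierarchical.

The proof is in Appendix B. In the hard instance, all first-layer nodes share the same exits, which are reached only rarely. Finding an option that leads to new exits takes about $C/\epsilon^2$ visits to one node, and hence about $nC/\epsilon^2$ episodes. All nodes can search during this time, but they find the *same* few exits. The search must therefore be repeated about $E$ times. Searching four times longer reveals only four times as many exits, so greater accuracy does not help.

Part 2 limits what repetition can offer. Wen et al. [2020] pay once per equivalence class because they learn the entire tabular model of the class. That saving does not follow from the ability to solve the class for each exit profile.

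## 5 Learning with Subgoals

With steerable learners, the manager can send different nodes after different exits, even when doing so sacrifices reward. This removes part of the duplicated effort.

**Theorem 3 (Sample Complexity with Subgoals)** *If every node is $C$-steerable, then the sample complexity is*
$$\tilde O\Big(\frac{H^2\,nE^{2/3}C}{\epsilon^2}+\frac{\mathrm{poly}(n,H)\,C}{\epsilon^{3/2}}\Big).$$

The first term dominates when $\epsilon\le1/\mathrm{poly}(n,H)$. The algorithm and proof are in Appendix C.

The algorithm combines two kinds of search. A *sweep* rewards all exits that have not yet been found. It makes fast progress if the resulting option spreads over many exits. If each sweep finds $m$ exits, then $E/m$ sweeps suffice. A *probe* rewards one randomly chosen exit. Probes deal with exits that would carry more than a $1/m$ share of a sweep, at a cost of up to $m^2$ sweeps each. Balancing $E/m$ against $m^2$ gives $E^{2/3}$. This balance cannot be improved.

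**Theorem 4 (Price of Exits with Subgoals)** *Under the conditions of Theorem 2, there are such families in which every node is $C$-steerable. Parts 1 and 2 then hold with the bound $\tilde\Omega(E^{1/3}\sqrt{nCT})$, and part 3 holds with the bound $\tilde\Omega(nE^{2/3}C/\epsilon^2)$.*

Theorems 2 and 4 are proved together in Appendix B.

## 6 Summary of Results

| what is available | regret | sample complexity |
|---|---|---|
| learners and the true exit profiles | $\tilde O(\sqrt{nCT})$ | $\tilde O(nC/\epsilon^2)$ |
| learners | $\tilde\Theta(E^{1/2}\sqrt{nCT})$ | $\tilde\Theta(E\cdot nC/\epsilon^2)$ |
| steerable learners | between $\tilde\Omega(E^{1/3}\sqrt{nCT})$ and $\tilde O(E^{1/2}\sqrt{nCT})$ | $\tilde\Theta(E^{2/3}\cdot nC/\epsilon^2)$ |

Table 1: Worst-case rates for fixed $H$, at least logarithmically many exits, large $T$ and small $\epsilon$. Here $n$ is the number of nodes, $E$ bounds the exits per node, and $C$ measures the difficulty of one subMDP under one exit profile.

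## 7 Related work

Coupling subMDPs through boundary values goes back to Dean and Lin [1995], Parr [1998] and Hauskrecht et al. [1998], who studied planning. Bottleneck states have long been used to discover options [McGovern and Barto, 2001]. Our results give a statistical reason to prefer decompositions with few exits.

Existing learning guarantees for HRL make specific assumptions about the parts. Fruit and Lazaric [2017] take the options as given. Wen et al. [2020] treat tabular subMDPs, and Lee and Oh [2024] treat linear ones. Drappo et al. [2024] alternate tabular learners at two levels. Their bound involves concentrability coefficients and assumes that locally optimal options are globally optimal. Jonsson et al. [2026] learn both levels in parallel in a tabular model, and compete with the best policy over subproblem-optimal options. Theorem 1 allows arbitrary interiors and competes with the flat optimum.

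Algorithm 1 adapts V-learning [Jin et al., 2021] in its stage-based form [Mao et al., 2022]. The stage lengths are from Zhang et al. [2020], and the $(1+1/H)$ recursion is from Jin et al. [2018]. V-learning needs an adversarial bandit algorithm at each state. Our restarts replace this with a guarantee for stationary tasks, and Theorem 2 shows that their cost is necessary.

Even-Dar et al. [2006] reduce MDPs to bandit problems when a simulator is available. Dong et al. [2022] minimize a sum of convex functions with a number of exact oracle calls nearly linear in the total number of arguments. In both settings the algorithm chooses which part to query, so the obstacle behind our lower bounds is absent.

The algorithm for Theorem 3 uses policy search by dynamic programming [Bagnell et al., 2003] and policy covers [Misra et al., 2020]. Its new ingredient is the combination of probes and sweeps. Our lower bounds borrow gradually revealed random structure from lower bounds for parallel optimization [Nemirovski, 1994, Balkanski and Singer, 2018]. They also use a statistical version of time-lock puzzles [Rivest et al., 1996].

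## 8 Concluding Remarks

Learnable subMDPs compose into a learnable MDP, and the number of exits sets the worst-case price. In sample complexity, the price is $E$ when learners accept exit profiles, and $E^{2/3}$ when they also accept pure subgoals.

Three questions remain. We have not found the best dependence on $H$. The regret with steerable learners is known only within a factor $E^{1/6}$. Finally, our hard subMDPs are artificial and have countably many actions. It would be useful to identify the weakest form of transfer between exit profiles that removes the price.

## Broader Impact

This work is mathematical, and we foresee no direct societal consequences. It may inform the design of interfaces between separately trained components of an agent.

# Appendices

## A Proof for Theorem 1

Let $U_t$ be the values at the start of episode $t$. Let $s_{th}$ and $R_{th}$ be the node and reward at layer $h$, with $s_{th}=\bot$ and $R_{th}=0$ after termination. The recorded quantity is $Y_{th}=R_{th}+U_t(s_{t,h+1})\in[0,2]$. Its conditional mean is $Q^1_s(o,J)$, where $o$ and $J$ are the current option and profile at $s=s_{th}$.

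Let $I$ be a stage of a node $s$, complete or not, containing $\nu$ runs. Define
$$B(I)=3\sqrt{C\ell\nu|I|},\qquad D(I)=\sum_IY+B(I)-|I|\,V^*(s).$$

Let $\mathcal G$ be the event that both of the following hold:

- Every copy of a learner satisfies (1).
- For every initial segment of every stage, of length $d$, the sum of the $Y$'s falls short of the sum of their conditional means by at most $\sqrt{2d\ell}$.

At most $HT$ learners and $HT$ stages are started. Condition on the history at the start of each. By (1) and the Azuma–Hoeffding inequality,
$$P(\mathcal G^c)\le HT\delta+HT^2e^{-\ell}\le 1/(HT).$$

**Lemma 1** *On $\mathcal G$, we have $U_t\ge V^*$ for all $t$, and $D(I)\ge0$ for all stages $I$.*

**Proof:** We use induction over time. If every profile $J$ used so far dominates $V^*$, then $f^1_s(J)\ge V^*(s)$. By (1) and Cauchy–Schwarz, the conditional means over $I$ sum to at least $|I|V^*(s)-\sqrt{C\ell\nu|I|}$. Since $\sqrt{C\ell\nu|I|}+\sqrt{2|I|\ell}\le B(I)$, we get $D(I)\ge0$. The update at the end of the stage therefore preserves $U(s)\ge V^*(s)$. **q.e.d.**

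Let $B_h$ and $D_h$ be the sums of $B(I)$ and $D(I)$ over all stages in layer $h$. Define
$$\Phi_h=\sum_t(U_t-V^*)(s_{th}),\qquad Z_h=\sum_t\big[V^*(s_{th})-R_{th}-V^*(s_{t,h+1})\big],$$
with $\Phi_{H+1}=D_{H+1}=0$. These definitions give
$$Z_h=B_h+\Phi_{h+1}-D_h.\tag{2}$$

The first stage of a node contributes at most $H$ to $\Phi_h$. The stage that follows $I$ has at most $(1+1/H)|I|$ visits, and each contributes at most $D(I)/|I|$. Since every $D(I)$ is nonnegative on $\mathcal G$,
$$\Phi_h\le H|\mathcal N_h|+(1+1/H)D_h.\tag{3}$$

Substitute (3) into (2), multiply by $w_h=(1+1/H)^h\in[1,e]$, and sum over $h$. The terms $w_hD_h$ telescope, so on $\mathcal G$,
$$\sum_hw_hZ_h\le e\Big(\sum_hB_h+Hn\Big).$$
Off $\mathcal G$, the left side is at most $eHT$.

Since $d_{k+1}\ge(1+\frac1{2H})d_k$, each node has $O(H\log 2T)$ stages. A run at $s$ starts only when a stage of $s$ begins or a stage of one of its exits has ended. Hence there are $O(nEH\log2T)$ runs in total. There are at most $HT$ visits, so Cauchy–Schwarz gives
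$$\sum_hB_h=O\big(H\sqrt{nECT}\log(2HT)\big).$$

The Bellman equation gives $\mathbb E Z_h\ge0$, and $\sum_h\mathbb EZ_h=\mathrm{Regret}(T)$. Therefore
$$\mathrm{Regret}(T)\le\mathbb E\sum_hw_hZ_h=O\big(H\sqrt{nECT}\log(2HT)+Hn\big).$$
The last term can be dropped, because regret is at most $T$ and $\min\{T,Hn\}\le\sqrt{HnT}$.

At the start of each episode, the options that the learners would propose next form a policy. Outputting this policy for a uniformly random episode gives the sample complexity bound, by Markov's inequality. **q.e.d.**

## B Proofs for Theorems 2 and 4

We construct a random instance and bound the average performance of any agent. The family is the support of this distribution.

### B.1 Construction

There are $n_0=\lfloor n/2\rfloor$ first-layer nodes, and each episode starts at a uniformly random one. Their common exits are $\bot$ and $E_0=\lfloor E/4\rfloor$ second-layer nodes, called *leaves*. A leaf has one action, pays a fixed reward, and terminates.

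**Parameters.** We consider $T=\Lambda T_0$ episodes, where $\Lambda=4^{j^*}\ge4$. Let $\ell\ge\ln(100n^2T)$ be an integer, and put
$$m=128\ell\ \text{ for Theorem 2},\qquad m=16\ell\sqrt\Lambda\ \text{ for Theorem 4}.$$
In Section B.4 we choose the parameters so that
$$(j^*+1)\,m\Lambda\le E_0/2,\qquad T_0\ge\max\{\ell,C\}\,n_0.\tag{4}$$
For $j\ge0$, define
$$T_j=4^jT_0,\qquad p_j=\frac{\ell n_0}{8T_j},\qquad\beta=\frac1{128}\sqrt{\frac{Cn_0}{T_0}},\qquad\kappa=\frac{16\ell}m.$$

**Blocks and prize.** For $0\le j\le j^*$ and $1\le i\le\Lambda4^{-j}$, *block* $(j,i)$ is a list of $m4^j$ independent uniform leaves. We call $j$ its level. By (4), at least half of the leaves lie in no block. The *prize* is a list of $m$ independent uniform draws from those leaves. Prize leaves pay 1, and all other leaves pay 0. All first-layer nodes share these lists.

**Plans.** Each visit to a first-layer node executes one of the plans below. The last column gives its value for a weight $\theta$ and a vector $y\in[0,1]^{E_0}$ with mean $\mu$.

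| plan | behavior | value |
|---|---|---|
| stop | receive reward $\beta/8$ | $\theta\beta/8$ |
| spread | with probability $\beta$, pick a uniform leaf | $\beta\mu$ |
| block $(j,i)$ | with probability $\beta(1-2^{-j-1})$, pick a uniform entry | $\beta(1-2^{-j-1})\times$ average of $y$ on the block |
| prize | with probability $\beta/4$, pick a uniform entry | $(\beta/4)\times$ average of $y$ on the prize |

The agent also supplies a set of leaves, called the *filter*. A picked leaf becomes the exit if it lies in the filter. In every other case the exit is $\bot$. For a profile $J$, the best filter is $\{u:J(u)>J(\bot)\}$. With this filter, a plan earns $J(\bot)$ plus its value at $y_u=(J(u)-J(\bot))_+$.

A block or the prize is *conspicuous* for $y$ if its value exceeds $\beta\max\{\mu,\kappa\}$. A level-$j$ block is *typical* for $y$ if the average of $y$ on it is at least $\mu-2^{-j}$.

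**Puzzles.** A *puzzle* of level $j\ge0$ is a triple $(\theta,y,j)$ in which $\theta$ and the entries of $y$ are multiples of $2^{-j}$ in $[0,1]$. For Theorem 2, only $\theta=1$ is allowed. Each puzzle has an *answer*, with ties broken in a fixed order:

- For $j\le j^*$, the answer is the best among stop, all conspicuous plans, and the first typical block of level $j$. If no such block is typical, spread takes its place.
- For $j>j^*$, the answer is the best of all plans.

Each pair of a node and a puzzle has its own *key*, made of $\ell$ independent uniform *shares* in $\{1,\dots,100T\}$.

**The subMDP.** A visit has two steps.

1. The agent names a puzzle, of level $j$ say, and one of its shares. A fresh uniform $\xi\in[0,1]$ is drawn. If $\xi\le p_j$, the next internal state displays that share. Otherwise it is blank.
2. The agent names a puzzle, a key and a filter. If the key is correct for that puzzle at this node, the answer is executed. Otherwise stop is executed.

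### B.2 Each Node Is Easy to Learn

**Lemma 2** *For every choice of blocks, prize and keys, all nodes are $C$-learnable. In the construction for Theorem 4 they are $C$-steerable.*

**Proof:** Leaves have a single action, so only first-layer nodes need an argument.

We first show that the answer to a level-$j$ puzzle is within $\frac32\beta2^{-j}$ of the best plan. This is clear for $j>j^*$. For $j\le j^*$, a plan that is neither stop nor conspicuous has value at most $\beta\max\{\mu,\kappa\}$. A typical level-$j$ block, or spread, has value at least $\beta(\mu-\frac322^{-j})$. For Theorem 2, $\beta\kappa=\beta/8$ is the value of stop. For Theorem 4, $\beta\kappa=\beta2^{-j^*}\le\beta2^{-j}$. This proves the claim.

Given $(\theta,J)$, the learner forms $y$ and uses the best filter. For $j=0,1,\dots$ in turn, it rounds $(\theta,y)$ to level $j$ and collects the shares of that puzzle. Meanwhile it executes the answer from level $j-1$, or acts arbitrarily if $j=0$. Rounding changes each value by at most $\beta2^{-j}$. Hence its gap while working on level $j$ is at most $8\beta2^{-j}$.

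Let $X_j$ be the number of visits needed to finish levels $0,\dots,j$. It is a sum of independent geometric variables, $\ell$ of them with parameter $p_i$ for each $i\le j$. A geometric variable $G$ with parameter $p\ge p_j$ satisfies
$$\mathbb Ee^{p_jG/2}\le\big(1-p_j/(2p)\big)^{-1}\le e^{p_j/p}.$$
Therefore $P(X_j\ge t)\le\exp(4\ell/3-p_jt/2)$.

Let $\lambda_t=\ln(et/\delta)$. For each $t$, apply this bound to the largest $j$ with $p_jt\ge8\ell\lambda_t$, if there is one. The failure probabilities sum to at most $\sum_te^{-2\lambda_t}\le\delta$. Outside these failures, the level $j$ in progress at visit $t$ satisfies $p_jt<8\ell\lambda_t$. The gap at that visit is then at most
$$8\beta2^{-j}\le64\beta\sqrt{\frac{T_0\lambda_t}{n_0t}}=\frac12\sqrt{\frac{C\lambda_t}t}.$$
Summing over visits gives (1). **q.e.d.**

### B.3 The Prize Stays Hidden

**Lemma 3** *Fix $y$. A given block is conspicuous with probability at most $e^{-\ell}$, and fails to be typical with probability at most $e^{-\ell}$. Given all blocks, the prize is conspicuous with probability at most $e^{-\ell}$.*

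**Proof:** By Bernstein's inequality, the average of $b$ independent variables in $[0,1]$ with mean at most $v$ exceeds $v+\sqrt{2v\ell/b}+\ell/b$ with probability at most $e^{-\ell}$.

Put $v=\max\{\mu,\kappa\}$, so that $\ell/m\le v/16$. For $b=m4^j$, the threshold is at most $v(1+2^{-j-1})$. Below this threshold the block has value at most $\beta v$.

A prize entry is uniform on at least half of the leaves, so its mean is at most $2v$. The corresponding threshold for $b=m$ is below $3v$, which gives value below $\beta v$.

Finally, by Hoeffding's inequality a block fails to be typical with probability at most $e^{-2m}$. **q.e.d.**

**Lemma 4** *For any agent, the probability that the prize plan is executed within $T$ episodes is at most $0.1$.*

**Proof:** Say that block $(j,i)$ is *released* at episode $iT_j$. We define a censored interaction that uses the same randomness as the real one, with three changes:

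- Answers are chosen only among stop and the blocks released so far.
- A key is rejected unless all of its shares have been displayed.
- All leaves pay 0.

The censored history through episode $t$ depends on the blocks and the prize only through the blocks released by $t$. Consider three bad events in the censored interaction.

**(a)** For some puzzle named in an episode $t$, the prize or a block unreleased at $t$ is conspicuous, or the first unreleased block of the puzzle's level exists and is not typical. At most $2T$ puzzles are named, and there are at most $n-2$ blocks. By the independence just noted and Lemma 3, this has probability at most $2Tne^{-\ell}$.

**(b)** For some node and some $j\le j^*+1$, a window of at most $T_j$ consecutive episodes contains $\ell$ episodes that start at this node and have $\xi\le p_j$. For one window, the count is binomial with mean at most $\ell/8$. It reaches $\ell$ with probability at most $(e/8)^\ell\le e^{-\ell}$. So this event has probability at most $n^2Te^{-\ell}$.

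**(c)** The agent submits a correct key while one of its shares has not been displayed. That share is uniform given the history, so this has probability at most $T/(100T)$.

Together these events have probability below $0.1$. Suppose that none occurs.

Let a correct key for a level-$j$ puzzle be submitted in episode $t$, and let $t'$ be the first episode in which that puzzle was named at that node. By (c), all $\ell$ shares were displayed between $t'$ and $t$. By (b) and $T_{j^*+1}>T$, we have $j\le j^*$ and $t\ge t'+T_j$.

The first level-$j$ block that was unreleased at $t'$ therefore exists and has been released by $t$. By (a), this block is typical, and every conspicuous plan is a block released by $t'$. So the censored answer equals the true answer. It is stop or a block, and leaves in blocks pay 0. By induction the two interactions coincide, and the prize plan is never executed. **q.e.d.**

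### B.4 Completing the Proofs

Under the true rewards, the prize plan earns $\beta/4$. Every other plan earns at most $\beta/8$, since (4) gives $m\le E_0/16$. The prize plan is the answer to any puzzle of level above $j^*$ with $\theta=1$ and $y$ the indicator of the prize leaves. So the optimal value is $\beta/4$.

Choose $\ell$ of logarithmic size, and let $\Lambda$ be the largest power of 4 that satisfies the first condition in (4). For $c$ large enough, $\Lambda\ge4$. Moreover,
$$\Lambda=\tilde\Omega(E)\ \text{ for Theorem 2},\qquad\Lambda=\tilde\Omega(E^{2/3})\ \text{ for Theorem 4}.$$

**Part 1.** Take $T_0=\lfloor T/\Lambda\rfloor$, and replace $T$ by $\Lambda T_0\ge T/2$. Since $T\ge nEC$ and $\ell\Lambda\le E/32$, the second condition in (4) holds. By Lemma 4,
$$\mathrm{Regret}(T)\ge0.9\,\beta T/8=\Omega\big(\sqrt{n\Lambda CT}\big).$$

**Part 3.** Take $T_0=\lfloor Cn_0/(2048\epsilon)^2\rfloor$ and $\ell=\lceil\ln(100n^3T_0)\rceil$. The second condition in (4) holds because $1/\epsilon\ge c\log(nC/\epsilon)$. Also $\beta\ge16\epsilon$, so an $\epsilon$-optimal policy executes the prize plan with probability at least $1/2$.

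Suppose an agent outputs such a policy with probability $2/3$ after fewer than $\Lambda T_0$ episodes. Running its output once more executes the prize plan with probability at least $1/3$. This contradicts Lemma 4. The sample complexity is therefore $\Omega(n\Lambda C/\epsilon^2)$.

**Part 2.** Give the first-layer nodes distinct labels in $\{0,1\}^b$, where $b=\lceil\log_2n_0\rceil$, and index the keys by labels. All these nodes now use one subMDP. Its first action also names a label $\sigma$, which the internal state retains, and the visit uses the keys of $\sigma$. With probability $1/2$ the plan is executed as before. Otherwise the visit ends at a new exit $(i,\sigma_i)$, with $i$ uniform in $\{1,\dots,b\}$.

For each $i$, add two single-action nodes, paying 1 and 0. At a node with label $\lambda$, exit $(i,\lambda_i)$ leads to the first and exit $(i,1-\lambda_i)$ leads to the second. The first-layer subMDPs are now equivalent under known bijections. Lemma 2 still holds, because the learner can compute the best label for its profile and use it throughout.

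Call a visit *foreign* if $\sigma$ differs from the node's label. A foreign visit adds at least $1/(2b)$ to the regret. Suppose that $\mathrm{Regret}(T)<\beta T/20$. Then the probability that any foreign visit displays a share is at most
$$p_0\cdot2b\cdot\beta T/20=b\,\ell n_0\Lambda\beta/80\le0.1,$$
where we used $b\,\ell n_0\Lambda\le n^3$, and $\beta\le n^{-3}$ for $T\ge Cn^8$.

Outside this event, the shares of a label are displayed only at the node with that label, and the proof of Lemma 4 applies. So with probability at least $0.8$ the prize plan is never executed. Each episode without it adds at least $\beta/16$ to the regret. Hence $\mathrm{Regret}(T)\ge\beta T/20$, a contradiction. **q.e.d.**

## C Proof for Theorem 3

Let $\epsilon_0=\epsilon/(55H)$ and $\eta=\epsilon_0^{3/4}$. Let $q_0$ be the largest power of two that is at most $\epsilon_0^{1/4}/E$. Write $d^\pi(s)$ for the probability that policy $\pi$ visits $s$. We call a cost *negligible* if it is $\tilde O(\mathrm{poly}(n,H)\,C/\epsilon^{3/2})$.

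Every subroutine below is run with an inverse polynomial failure probability. The algorithm makes polynomially many calls before a first failure, so all calls succeed with probability at least $0.95$. We analyze the algorithm up to the first failure.

### C.1 Subroutines

$\texttt{Train}(s,\theta,J,\alpha)$ runs the learner at $s$ for $\tilde O(C/\alpha^2)$ visits and returns the uniform mixture of its options. By (1), this option is $\alpha$-optimal for $(\theta,J)$.

$\texttt{Solve}$ returns an $\alpha$-optimal policy and an $\alpha$-accurate estimate of its value, using $\tilde O(H^2nEC/\alpha^2)$ episodes, where $\alpha\le1$. It repeats the procedure of Theorem 1 logarithmically many times and selects a policy by Monte Carlo evaluation. We apply it to two kinds of problem:

- Maximize $\mathbb E\,g(s_h)$ for a payoff $g\in[0,1]^{\mathcal N_h}$. This is a hierarchical MDP whose learners are those with $\theta=0$.
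- Maximize the true reward from a given node $u$. Here each visit to $u$ supplies one episode.

**Common and rare nodes.** For each node $s$, call $\texttt{Solve}$ with payoff $\mathbf 1_s$ and accuracy $\eta$. This gives a policy $\pi_s$ and an estimate $\rho_s$, at negligible cost. Call $s$ *common* if $\rho_s\ge2\eta$, and *rare* otherwise. For every policy $\pi$,
$$d^{\pi_s}(s)\ge\rho_s/2\ \text{ and }\ d^\pi(s)\le2\rho_s\quad(s\text{ common}),\qquad d^\pi(s)\le4\eta\quad(s\text{ rare}).\tag{5}$$

The *levels* of a common node $s$ are $q_0,q_0/2,\dots$, ending with the first that is at most $\epsilon_0/(n\rho_s)$. Since $\rho_sq_0\ge\epsilon_0/E$, every level $q$ of $s$ satisfies
$$\rho_s\,q\ge\epsilon_0/(2n).\tag{6}$$

**Surveys.** In a survey of layer $h$, each common node of that layer has one *job* per level. Jobs consume visits, and each node does its jobs in order of decreasing $q$. A visit consumed at level $q$ counts as $q^2$ units of *work*. Let $q(s)$ be the last level completed at $s$.

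**Lemma 5** *Suppose the total work of the jobs cannot exceed $W$, where $1\le W=\tilde O(\mathrm{poly}(n,H)\,C)$. Then, using $O(W/\epsilon_0^2)$ expected episodes plus a negligible number, one can ensure that for every policy $\pi$,*
$$\sum_{s\in\mathcal N_h\text{ common}}d^\pi(s)\,q(s)\le6\epsilon_0.\tag{7}$$

**Proof:** First complete level $q_0$ at each common node $s$, reaching it with $\pi_s$. This takes at most $W/(q_0^2\eta)$ expected episodes, which is negligible.

Then repeat the following. Let $g(s)=q(s)$ at common nodes with jobs left, and $g(s)=0$ elsewhere. Call $\texttt{Solve}$ with payoff $g/q_0$ and accuracy $\min\{1,\epsilon_0/q_0\}$. If the estimate of $\mathbb E\,g(s_h)$ is at most $2\epsilon_0$, stop. Otherwise play the returned policy up to layer $h$ and hand each visit to the current job there, until some job is completed.

There are $\tilde O(n)$ calls to $\texttt{Solve}$, each of negligible cost. Every policy played has $\mathbb E\,g(s_h)\ge\epsilon_0$. The job in progress at $s$ has level $g(s)/2$, so by Jensen's inequality each episode does at least $\epsilon_0^2/4$ expected work. Optional stopping gives the bound on the number of episodes.

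At the end, nodes with jobs left contribute at most $4\epsilon_0$ to (7). By (5), the other common nodes contribute at most $2\epsilon_0$. **q.e.d.**

### C.2 Finding the Rare Nodes

Rare nodes start *dark*. They become *lit* when we store a policy that reaches them. For the first layer, we sample the initial distribution $\tilde O(n/\epsilon_0)$ times. We light every rare node of probability at least $\epsilon_0/n$, and none of probability below $\epsilon_0/(4n)$.

To *test* an option at node $s$ and level $q$, run it $\tilde O(1/q^2)$ times, and light every rare exit whose empirical frequency is at least $q/(8E)$. Since $q\le1/E$, Chernoff bounds show that this lights every rare exit of probability at least $q/(4E)$, and none of probability below $q/(16E)$. The stored policy is $\pi_s$ followed by the tested option. By (5) and (6), every lit node is reached by its stored policy with probability at least
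$$\epsilon_0/(64nE).\tag{8}$$

Let $m$ be the power of two in $[E^{1/3},2E^{1/3})$. We survey each layer, using the following job.

---

**Algorithm 2:** Discovery job at node $s$ and level $q$

**Step 1: Probes.** For each rare exit $u$ and each $a\in\{1,2,4,\dots,m\}$, toss an independent coin with heads probability $1/(ma^2)$. On heads, test the option $\texttt{Train}(s,0,\mathbf 1_u,q/(2a))$.

**Step 2: Sweeps.** Let $D$ be the set of exits of $s$ that are now dark. Test the option $\texttt{Train}(s,0,\mathbf 1_D,q)$, and estimate its probability of exiting into $D$ to within $q$. If the estimate exceeds $2q$, call the sweep *successful* and repeat Step 2. Otherwise the job is complete.

---

When the job is complete, every option at $s$ leads to a dark node with probability at most $4q$. This remains true afterwards, because the dark set only shrinks. By (7), after all the surveys, every policy $\pi$ satisfies
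$$P^\pi(\text{the first rare node visited is dark})\le(24H+1)\epsilon_0.\tag{9}$$

**Lemma 6** *With probability at least $0.95$, the discovery jobs of all layers have total work $\tilde O(nE^{2/3}C)$.*

**Proof:** Let $N=\tilde O(n)$ be the number of jobs, and regard all coins as tossed in advance.

*Probes.* With high probability, the number of heads with parameter $a$ is $\tilde O(NE/(ma^2)+1)$. Each costs $\tilde O(Ca^2)$ work. The total is $\tilde O(C(NE/m+m^2))$.

*Sweeps.* Each sweep costs $\tilde O(C)$ work, and each job has at most one unsuccessful sweep. It remains to count the successful ones.

For a job $k=(s,q)$, let $D_k$ be the exits of $s$ that are dark when its probes end. Take $D_k$ to be empty if they never end. Let
$$x_k(u)=f^0_s(\mathbf 1_u)/q,$$
which is the largest probability of exiting to $u$, in units of $q$.

The option of a successful sweep puts probability at least $q$ on $D$. So it puts at least $3q/4$ on the set $A$ of exits in $D$ that have probability at least $q/(4E)$. Hence $\sum_{u\in A}\min\{1,x_k(u)\}\ge3/4$. All of $A$ is lit when the sweep ends, so the sets $A$ within one job are disjoint subsets of $D_k$. The job therefore has at most
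$$\frac43\sum_{u\in D_k}\min\{1,x_k(u)\}\le\frac43\Big(\frac Em+\sum_a\frac2a\,\big|\{u\in D_k:x_k(u)\ge1/a\}\big|\Big)\tag{10}$$
successful sweeps.

Fix $a$. Call job $k$ *eligible* for a rare node $u$ if $u$ is an exit of its node and $x_k(u)\ge1/a$. If an eligible job tosses heads for $(u,a)$, its probe finds an option that reaches $u$ with probability at least $q/(2a)\ge q/(4E)$. So $u$ is lit by the time its probes end.

For an ordering of the jobs, let $G_u$ be the number of eligible jobs that precede the first eligible job with heads for $(u,a)$. If there is no such job, count all eligible jobs. When the jobs are ordered by the time at which their probes end,
$$\sum_k\big|\{u\in D_k:x_k(u)\ge1/a\}\big|\le\sum_uG_u.$$

This ordering can depend on the coins, so we bound the right side for all orderings at once. Put $p=1/(ma^2)$. For a fixed ordering, the variables $G_u$ are independent and satisfy $P(G_u\ge z)\le e^{-pz}$. Thus $\mathbb Ee^{pG_u/2}\le2$. Markov's inequality and a union bound over the $N!$ orderings show that, with probability at least $1-e^{-z}$, every ordering has
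$$\sum_uG_u\le\frac2p\big(n\ln2+\ln N!+z\big).$$
For logarithmic $z$ this is $\tilde O(nma^2)$, simultaneously for all $a$.

Summing (10) over the jobs gives $\tilde O(nE/m+nm^2)=\tilde O(nE^{2/3})$ successful sweeps. **q.e.d.**

### C.3 Computing the Policy

We build a function $L$ that bounds the value of the final policy from below. Set $L=0$ at $\bot$ and at dark nodes, from which we follow an arbitrary policy.

For each lit node $u$, call $\texttt{Solve}$ from $u$ with the true rewards and accuracy $\alpha=\epsilon_0/(n\eta)=\epsilon_0^{1/4}/n$. By (8), this has negligible cost. Let $\hat\pi_u$ be the returned policy. Let $L(u)$ be its estimated value minus $\alpha$, truncated at 0. Then
$$V^*(u)-3\alpha\le L(u)\le V^{\hat\pi_u}(u).$$

Next, survey the layers $h=H,\dots,1$ with a new job. At node $s$ and level $q$, it sets $\hat o_s=\texttt{Train}(s,1,L,q)$ and estimates $Q_s^1(\hat o_s,L)$ to within $q$. It then sets $L(s)$ to this estimate minus $q$, truncated at 0. The total work is $\tilde O(nC)$. At the end, every common node satisfies
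$$f^1_s(L)-3q(s)\le L(s)\le Q^1_s(\hat o_s,L).\tag{11}$$

The output policy uses $\hat o_s$ at common nodes until it first meets a rare node. From there it follows the policy chosen for that node. By the upper bounds on $L$ and backward induction, its value is at least $\mathbb E\,L(s_1)$. The same induction shows that $L\le1$, so the profiles above are valid.

Let $\pi$ be any policy that assigns an option to each node. By (11), at a common node,
$$V^\pi(s)-L(s)\le3q(s)+\mathbb E^\pi\big[(V^\pi-L)(S')\mid s\big].$$
Unroll this inequality until the first rare node or termination. Three terms arise:

- By (7), common nodes contribute at most $18H\epsilon_0$.
- By (5), lit nodes contribute at most $3\alpha\cdot4\eta n=12\epsilon_0$.
- By (9), dark nodes contribute at most $(24H+1)\epsilon_0$.

Their sum is at most $55H\epsilon_0=\epsilon$. Taking the supremum over $\pi$ shows that the output policy is $\epsilon$-optimal.

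As in the proof of Lemma 5, the number of episodes played for the jobs is controlled by their total work over all surveys. By Lemma 6, its expectation is $\tilde O(nE^{2/3}C/\epsilon_0^2)$, and all other costs are negligible. By Markov's inequality, the algorithm succeeds within ten times its expected cost with probability at least $2/3$. **q.e.d.**
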